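# Sharp Limits of Polynomial-Time Dictionary Learning with a Fixed Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razaviyayn, Tseng and Luo proved that dictionary learning with two atoms and sparsity one is NP-hard when the error tolerance is inverse polynomial. We determine how large the tolerance can be made. With $k$ atoms and sparsity $s$, the optimal error lies between the errors of rank-$k$ and rank-$s$ principal component analysis. We first show that, for all fixed $k>s$, it is NP-hard to tell which end of this interval the optimum is near. We then return to two atoms and find the best tolerance achievable in polynomial time as an exact function of the two leading singular values of the data. It is given by the perimeter of an ellipse. A sorting algorithm attains it, and no polynomial-time algorithm improves on it unless the exponential time hypothesis fails.

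## I. Introduction

Fitting data with a few directions goes back to Pearson [1]. When all signals must use the same directions, principal component analysis (PCA) gives the best fit [2]. A sparse representation instead lets each signal choose its own few atoms from a larger dictionary [3]. In practice the dictionary is trained by alternating methods, such as those of [4], [5], [6].

Optimal training is intractable. Tillmann [7] proved hardness results in which the number of atoms grows with the input. Razaviyayn, Tseng and Luo [6], building on the reduction from densest cut to 2-means [8], showed that two atoms and sparsity one already suffice. Their reduction requires an additive accuracy of order $N^{-3}$, where $N$ is the number of signals. In the other direction, approximation schemes are known for a fixed number of atoms [9], [10]. These allow an error proportional to the optimal residual, which in high dimension can exceed all the energy that the dictionary captures.

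Several neighboring problems are hard to approximate. Maximizing a positive semidefinite form over sign vectors has the sharp ratio $2/\pi$ [11]. For quadratic programming with a ratio objective [12] and for sparse PCA [13], hardness for every constant factor was obtained from average-case or expansion hypotheses. See also [14] on the distortion of subspaces. To our knowledge, no sharp approximation threshold has been published for dictionary learning with a fixed number of atoms.

This paper gives two such thresholds. The first holds for all fixed $k>s$ and assumes only $P\ne NP$. Its proof uses a projection onto consistent local assignments, as in [11], and tensor powers of a $p\to p$ norm gap, as in [15]. It also exploits the fact that a vector spread over many scales correlates poorly with every indicator vector [16]. The new ingredient is a chain of frames in which only a satisfying assignment can keep the scales aligned. The second threshold concerns two atoms and covers every ratio of the two leading singular values. Its proof combines an extremal problem in the plane, which we solve exactly, with a theorem of Harrow and Montanaro [17].

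## II. Problem Statement

Let the columns $y_1,\dots,y_N$ of $Y\in\mathbb Q^{n\times N}$ be the training signals. We study

$$
\mathrm{OPT}_{k,s}(Y)=\inf_{A\in\mathbb R^{n\times k},\;X\in\mathbb R^{k\times N}}\|Y-AX\|_F^2\quad\text{s.t. }\|x_i\|_0\le s\ \ \forall i, \tag{1}
$$

where $x_i$ is column $i$ of $X$. As in [6], a feasible pair is *$\epsilon$-optimal* if its objective value is at most $\mathrm{OPT}_{k,s}(Y)+\epsilon$.

Rescaling $Y$ rescales $\epsilon$, so the tolerance needs a unit. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, and put $\mathrm{PCA}_r(Y)=\sum_{j>r}\sigma_j^2$. Every product $AX$ has rank at most $k$, and every matrix of rank $s$ is a feasible product. Hence

$$
\mathrm{PCA}_s(Y)-(k-s)\sigma_{s+1}^2\le \mathrm{PCA}_k(Y)\le \mathrm{OPT}_{k,s}(Y)\le \mathrm{PCA}_s(Y). \tag{2}
$$

Thus rank-$s$ PCA is $(k-s)\sigma_{s+1}^2$-optimal. For $k=2$ and $s=1$ this tolerance is $\sigma_2^2$, while the instances of [6] give hardness at tolerance $O(N^{-3})\sigma_2^2$.

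For two atoms we also take $\sigma_1$ into account. Given $\lambda_1\ge\lambda_2>0$, consider the ellipse whose foci are $\lambda_1-\lambda_2$ apart and whose perimeter is $2(\lambda_1+\lambda_2)$. With $c=(\lambda_1-\lambda_2)/2$, its semi-axes $a\ge b>0$ are determined by

$$
a^2=b^2+c^2,\qquad \int_0^{\pi/2}\sqrt{b^2+c^2\cos^2\psi}\,d\psi=\frac{\lambda_1+\lambda_2}{2}. \tag{3}
$$

Define

$$
\epsilon^*(\lambda_1,\lambda_2)=\frac{\lambda_1+\lambda_2}{2}-a. \tag{4}
$$

For example, $\epsilon^*(1,1)=1-2/\pi$.

## III. Complexity Analysis

### A. Any fixed number of atoms

Our first result says that the interval (2) cannot be narrowed efficiently.

**Theorem 1.** *Fix integers $1\le s<k\le K$ and $\eta\in(0,1/2)$. Given $Y$ with $\sigma_{s+1}\le1$, it is NP-hard to distinguish between*

*(i) $\mathrm{OPT}_{k,s}(Y)\le \mathrm{PCA}_s(Y)-(k-s)+\eta$, and hence $\mathrm{OPT}_{k,s}(Y)\le\mathrm{PCA}_k(Y)+\eta$;*

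*(ii) $\mathrm{OPT}_{K,s}(Y)\ge \mathrm{PCA}_s(Y)-\eta$.*

*Consequently, for each fixed $\epsilon<k-s$, it is NP-hard to reach the value $\mathrm{OPT}_{k,s}(Y)+\epsilon$ on such inputs, even with $K$ atoms.*

**Proof.** We reduce from the following problem, which is NP-hard for an absolute constant $\gamma\in(0,1)$ by the PCP theorem [18].

**Gap 3-SAT Problem:** A formula has $m$ clauses, each on three distinct variables. Decide whether it is satisfiable or *far from satisfiable*, meaning that every assignment falsifies at least $\gamma m$ clauses.

Let $\Omega=[m]\times\mathbb F_2^3$. A pair $(c,\ell)\in\Omega$ consists of a clause and an assignment to its variables. For $z\in\mathbb R^\Omega$, put

$$
\hat z(c,\alpha)=\sum_{\ell}(-1)^{\alpha\cdot\ell}z(c,\ell),\qquad \alpha\in\mathbb F_2^3 .
$$

Each pair $(c,\alpha)$ selects a subset of the variables of clause $c$. Call two pairs equivalent if they select the same set of variables. In particular, all pairs $(c,0)$ are equivalent.

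Let $\Pi$ be the map that averages $\hat z$ over each equivalence class. Since $z\mapsto\hat z/\sqrt8$ is orthogonal, $\Pi$ is a rational orthogonal projector. Let $D$ be the projector that sets $z(c,\ell)$ to zero when $\ell$ falsifies $c$. If $x$ is a satisfying assignment, then $z^*(c,\ell)=\mathbf 1[\ell=x|_c]$ obeys $\Pi z^*=Dz^*=z^*$.

**Claim 1:** Let $\theta=(1-\gamma/4096)^{1/4}$. If the formula is far from satisfiable, then every $z\in\mathbb R^\Omega$ satisfies

$$
\sum_{c,\ell}(D\Pi z)(c,\ell)^4\le\frac{\theta^4}{8}\sum_{c,\alpha}\hat z(c,\alpha)^4 .
$$

Choose a positive even integer $r$ and a positive integer $t$ such that $t+1$ is a square. Define the rational isometries

$$
U_0=\begin{bmatrix}\Pi\\ I-\Pi\\0\end{bmatrix},\qquad U_1=\begin{bmatrix}D\\0\\ I-D\end{bmatrix},\qquad V_j=U_1^{\otimes j}\otimes U_0^{\otimes(t-j)}\quad(0\le j\le t).
$$

Note that $U_1^TU_0=D\Pi$ and $U_0z^*=U_1z^*$.

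Index the coordinates of $(\mathbb R^\Omega)^{\otimes t}$ by $[m]^t\times\mathbb F_2^{3t}$, and write $\ell_{\le j}$ for the first $3j$ bits of $\ell$. Let $L=2^{3rt}$. For each *level* $j\in\{0,\dots,t\}$ and each

$$
c\in[m]^t,\qquad\omega\in\mathbb F_2^{3j},\qquad B\in\mathbb F_2^{r\times3t},\qquad\beta\in\mathbb F_2^r,
$$

we create one rational point $p$ by

$$
\phi(c',\ell)=\mathbf 1[c'=c,\ \ell_{\le j}=\omega]\,\big(\mathbf 1[B\ell=\beta]-2^{-r}\big),\qquad p=\frac{V_j\phi}{\sqrt{(t+1)L}} . \tag{5}
$$

List these points, with repetitions, as $p_1,p_2,\dots$. For a nonempty set $S$ of indices, let

$$
\operatorname{val}(S)=\frac1{|S|}\Big\|\sum_{i\in S}p_i\Big\|^2 .
$$

This is the squared error saved when the points of $S$ are approximated by their mean instead of by zero.

**Claim 2:** The points satisfy $\sum_ip_i=0$ and $\sum_ip_ip_i^T\preceq I$. If the formula is satisfiable, some $S$ has $\operatorname{val}(S)=(1-2^{-r})^2$. If it is far from satisfiable, every $S$ has

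$$
\operatorname{val}(S)\le\frac{2^{r+2}}{(1-\theta)(t+1)} .
$$

The reason is that a satisfying assignment selects one set in each level, and the $t+1$ resulting sums are equal. For a formula far from satisfiable, Claim 1 makes the correlation between two such sums decay geometrically with the distance between their levels.

Fix $\zeta>0$. Choose $r$ and then $t$ so that the two values in Claim 2 are at least $1-\zeta$ and at most $\zeta$. Replace the point set by $k-s$ copies placed in mutually orthogonal coordinates. The points still sum to zero and satisfy $\sum_ip_ip_i^T\preceq I$. In the satisfiable case there are now $k-s$ disjoint sets of value at least $1-\zeta$. In the other case all values remain at most $\zeta$.

It remains to turn points into signals. For $s=1$ we use the constant row of [6], and for larger $s$ we use a moment curve. Let $J\ge s$ be a square, and put $h_\tau=(1,\tau,\dots,\tau^{s-1})^T$ for $\tau\in[J]$. Any $s$ of these vectors are linearly independent. Hence there is a constant $\kappa>0$ with $\sum_{\tau\in T}h_\tau h_\tau^T\succeq\kappa I$ for all $T\subseteq[J]$ of size $s$. Fix an integer $M$ with $M^2\ge2/\kappa$, and let $Y$ have the columns

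$$
y_{i,\tau}=\begin{bmatrix}Mh_\tau\\ p_i/\sqrt J\end{bmatrix}. \tag{6}
$$

**Claim 3:** We have $\sigma_{s+1}\le1$. If the formula is satisfiable, then

$$
\mathrm{OPT}_{k,s}(Y)\le\mathrm{PCA}_s(Y)-(k-s)(1-\zeta).
$$

If it is far from satisfiable, then

$$
\mathrm{OPT}_{K,s}(Y)\ge\mathrm{PCA}_s(Y)-\binom Ks\max\{s^2/J,\ 2s\zeta\}.
$$

Claims 1–3 are proved in Part I of the appendix. Taking $J$ large and $\zeta$ small gives (i) and (ii). All parameters are constants, so the reduction takes polynomial time. For the last assertion, take $2\eta<k-s-\epsilon$. The objective value of the returned solution then separates the two cases. $\blacksquare$

**Remark 1.** Claim 2 also shows that the between-cluster sum of squares in 2-means, which here equals $\operatorname{val}(S)+\operatorname{val}(S^c)$, is NP-hard to approximate within any constant factor.

**Remark 2.** For $k=2$ and $s=1$, take $J=1$, $r=2$ and $t$ a large power of $\log m$. Then $\log N=O(t\log m)$, and the two cases differ by a factor $\Omega(t)$. Hence, for every $\delta>0$, the benefit of the second atom, $\mathrm{PCA}_1-\mathrm{OPT}_{2,1}$, has no polynomial-time $(\log N)^{1-\delta}$-approximation unless NP has quasi-polynomial-time algorithms.

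### B. Two atoms and a prescribed spectrum

The instances above, like those of [6], have $\sigma_1\gg\sigma_2$. The next result covers every ratio of these two values. It uses the exponential time hypothesis (ETH), which implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [19].

**Theorem 2.** *Let $k=2$ and $s=1$. Fix $\lambda_1\ge\lambda_2>0$ and $\epsilon<\epsilon^*(\lambda_1,\lambda_2)$. Under ETH, no polynomial-time algorithm finds an $\epsilon$-optimal solution of (1) for all $Y$ with $\sigma_1^2\le\lambda_1$ and $\sigma_2^2\le\lambda_2$.*

**Proof.** For a random vector $y$, define the captured energy

$$
G(y)=\max_{\|a_1\|=\|a_2\|=1}\mathbb E\max\{\langle a_1,y\rangle^2,\langle a_2,y\rangle^2\}.
$$

Suppose $y$ is uniform on a list of $N_0$ rational vectors. Form $Y$ by repeating each vector $N_0$ times and dividing by $N_0$. Then $YY^T=\mathbb E\,yy^T$ and $\mathrm{OPT}_{2,1}(Y)=\|Y\|_F^2-G(y)$. It therefore suffices to construct such a random vector.

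We begin with a distribution that two atoms represent badly. With $b,c$ as in (3), let $\psi$ be uniform on $[0,\pi/2]$ and put

$$
v_\pm=\frac\pi2\Big(\sqrt{b^2+c^2\cos^2\psi}\pm c\cos\psi\Big),\qquad \xi_*=\sqrt{v_+}\,g_0,\qquad\rho_*=\sqrt{v_-}. \tag{7}
$$

Here $g_0,g_1,g_2$ are standard Gaussians, independent of each other and of $\psi$. By (3), $\mathbb E\xi_*^2=\lambda_1$ and $\mathbb E\rho_*^2=\lambda_2$.

**Claim 4:** The vector $y_*=(\xi_*,\rho_*g_1,\rho_*g_2)$ satisfies $G(y_*)\le\frac{\lambda_1+\lambda_2}2+a$.

We will replace $(g_1,g_2)$ by a high-dimensional vector that imitates a Gaussian unless a given formula is satisfiable.

**Claim 5:** Fix $\zeta\in(0,1)$. From a 3-SAT formula with $m$ clauses one can compute, in time $2^{\sqrt m\,\mathrm{polylog}\,m}$, a list of rational vectors whose uniform element $u$ satisfies $\mathbb E\,uu^T\preceq I$ and the following.

- If the formula is satisfiable, there are a unit vector $v$ and an event $\mathcal E$ with $\Pr(\mathcal E)\le\zeta$ and $\mathbb E[\langle v,u\rangle^2\mathbf 1_{\mathcal E}]\ge1-\zeta$.
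- Otherwise, $\mathbb E\langle v,u\rangle^4\le4$ for every unit vector $v$.

**Claim 6:** For every $\eta>0$ there is a positive integer $q$ with the following property. Suppose a centered random vector in $\mathbb R^2$ has covariance $C\preceq I$ and fourth moment at most $4$ in every unit direction. Then the sum of $q^2$ independent copies, divided by $q$, can be coupled with $N(0,C)$ at $L_2$ distance at most $\eta$.

Claims 4–6 are proved in Part II of the appendix. Fix a small $\eta>0$, take $q$ from Claim 6, and apply Claim 5 with $\zeta=\eta/q^2$. Let

$$
w=\frac1q\sum_{i=1}^{q^2}\varepsilon_iu_i ,
$$

where the $u_i$ are independent copies of $u$ and the $\varepsilon_i$ are independent uniform signs. Hopkins and Li [20] use a similar averaging step to obtain sub-Gaussian moments.

Choose $(\xi,\rho)$ uniform on a fixed finite list of rational pairs so that it can be coupled with $(\xi_*,\rho_*)$ at $L_2$ distance at most $\eta$. By approximating more finely and shrinking slightly, we can also ensure $\mathbb E\xi^2\le\lambda_1$ and $\mathbb E\rho^2\le\lambda_2$. Take this pair independent of $w$, and set

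$$
y=(\xi,\rho w).
$$

Since $w$ is centered, $\mathbb E\,yy^T\preceq\operatorname{diag}(\lambda_1,\lambda_2I)$. The bounds on $\sigma_1$ and $\sigma_2$ follow.

Suppose the formula is satisfiable. Let $\mathcal E_i$ be the copy of $\mathcal E$ for $u_i$, and let $\mathcal B=\bigcup_i\mathcal E_i$. Then $\Pr(\mathcal B)\le\eta$. Outside $\mathcal B$, the variable $\langle v,w\rangle$ equals $q^{-1}\sum_i\varepsilon_i\langle v,u_i\rangle\mathbf 1_{\mathcal E_i^c}$, whose second moment is at most $\zeta$. Since $\mathbb E\langle v,w\rangle^2\ge1-\zeta$, we get $\mathbb E[\langle v,w\rangle^2\mathbf 1_{\mathcal B}]\ge1-2\zeta$. Using the atom $(0,v)$ on $\mathcal B$ and the atom $(1,0)$ elsewhere gives

$$
G(y)\ge(1-\eta)\,\mathbb E\xi^2+(1-2\zeta)\,\mathbb E\rho^2. \tag{8}
$$

Suppose now that the formula is unsatisfiable, and fix two unit atoms. They lie in the sum of the first coordinate axis and a plane in the remaining coordinates. Let $w'$ be the projection of $w$ onto this plane. By Claim 6, $w'$ can be coupled within $\eta$ with some $g'\sim N(0,C)$, where $C\preceq I$. Taking the two couplings independently puts $(\xi,\rho w')$ within $L_2$ distance $(\sqrt2+\sqrt{\lambda_2})\eta$ of $(\xi_*,\rho_*g')$.

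The function $\max_l|\langle a_l,\cdot\rangle|$ is 1-Lipschitz, and its square is convex. By Jensen's inequality, adding an independent $N(0,I-C)$ vector to $g'$ cannot decrease the captured energy. Therefore

$$
\sqrt{G(y)}\le\sqrt{G(y_*)}+(\sqrt2+\sqrt{\lambda_2})\eta. \tag{9}
$$

As $\eta\to0$, the bound (8) tends to $\lambda_1+\lambda_2$. By Claim 4, the bound on $G(y)$ from (9) tends to at most $\lambda_1+\lambda_2-\epsilon^*$. For a small fixed $\eta$, the two bounds differ by more than $\epsilon$. A polynomial-time algorithm for $\epsilon$-optimal solutions would then decide 3-SAT in time $2^{\sqrt m\,\mathrm{polylog}\,m}$, contradicting ETH. $\blacksquare$

**Remark 3.** We do not know whether Theorem 2 holds assuming only $P\neq NP$. Theorem 1 proves its limiting case $\lambda_1/\lambda_2\to\infty$ under that assumption.

## IV. Algorithms

### A. Any fixed number of atoms

Take the $s$ leading left singular vectors as atoms and leave the other atoms unused. By (2), this solution is $(k-s)\sigma_{s+1}^2$-optimal. Theorem 1 shows that the constant $k-s$ cannot be lowered unless $P=NP$.

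### B. Two atoms

For $k=2$ and $s=1$, we solve the problem exactly inside the leading principal plane. For complex numbers $z_i$, write $z_S=\sum_{i\in S}z_i$.

> **Algorithm 1** Two atoms in the principal plane
>
> 1. Compute the two leading left singular vectors $u_1,u_2$ of $Y$.
> 2. Set $z_i\leftarrow(\langle u_1,y_i\rangle+\mathrm i\langle u_2,y_i\rangle)^2$.
> 3. Among the sets $S=\{i:\operatorname{Re}(\bar\omega z_i)>0\}$ with $|\omega|=1$, choose one that maximizes $|z_S|+|z_{S^c}|$.
> 4. Set $\vartheta_1\leftarrow\frac12\arg z_S$ and $\vartheta_2\leftarrow\frac12\arg z_{S^c}$, with $\arg0=0$.
> 5. Return the atoms $u_1\cos\vartheta_l+u_2\sin\vartheta_l$ for $l=1,2$, and project each signal onto the better one.

There are $O(N)$ sets in step 3. They can be examined in one sweep after sorting the $z_i$ by argument.

**Theorem 3.** *Let $\lambda_1\ge\lambda_2>0$. If $\sigma_1^2\le\lambda_1$ and $\sigma_2^2\le\lambda_2$, the output of Algorithm 1 has error at most $\mathrm{PCA}_2(Y)+\epsilon^*(\lambda_1,\lambda_2)$. In particular, it is $\epsilon^*(\lambda_1,\lambda_2)$-optimal.*

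**Proof.** A unit atom at angle $\vartheta$ in the principal plane captures $\frac12(|z_i|+\operatorname{Re}(e^{-2\mathrm i\vartheta}z_i))$ from $y_i$. For a split $(S,S^c)$, the atoms of step 5 are therefore the best in the plane. They leave the error

$$
\mathrm{PCA}_2(Y)+\frac12\Big(\sum_i|z_i|-|z_S|-|z_{S^c}|\Big). \tag{10}
$$

Let $\mathcal Z$ be the Minkowski sum of the segments $[0,z_i]$. It is the convex hull of the points $z_S$, and each of its vertices arises from a set in step 3. The convex function $z\mapsto|z|+|\sum_iz_i-z|$ attains its maximum over $\mathcal Z$ at a vertex. Thus the algorithm minimizes (10) over all $S$.

To bound this minimum, append the numbers $\lambda_1-\sigma_1^2$ and $-(\lambda_2-\sigma_2^2)$ to the $z_i$. By the triangle inequality, the minimum does not decrease. We now have $\sum_i|z_i|=\lambda_1+\lambda_2$ and $\sum_iz_i=2c$. The polygon $\mathcal Z$ then has perimeter $2(\lambda_1+\lambda_2)$, where a degenerate polygon is traversed twice.

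Let $2a'=\max_S(|z_S|+|2c-z_S|)$. Then $\mathcal Z$ lies inside the ellipse with foci $0$ and $2c$ and semi-major axis $a'$. Perimeter is monotone under inclusion of planar convex sets, so this ellipse has perimeter at least $2(\lambda_1+\lambda_2)$. By (3), $a'\ge a$. Substituting in (10) gives the bound, and (2) gives the last assertion. $\blacksquare$

In finite precision, polynomially many bits suffice for any fixed tolerance above $\epsilon^*$. For $\lambda_1=\lambda_2$, the perimeter argument reduces to the classical fact that some subset has $|z_S|\ge\frac1\pi\sum_i|z_i|$ [21, Lemma 6.3].

## V. Numerical Values of the Threshold

Let $e=c/a$ be the eccentricity of the ellipse, and let $E(e)=\int_0^{\pi/2}\sqrt{1-e^2\sin^2\psi}\,d\psi$. Equations (3) and (4) become

$$
\frac{\lambda_1}{\lambda_2}=\frac{E(e)+e}{E(e)-e},\qquad \frac{\epsilon^*}{\lambda_2}=\frac{E(e)-1}{E(e)-e}.
$$

Table I evaluates these formulas.

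| $e^2$ | 0 | 0.5 | 0.9 | 0.99 | 0.9999 | $\to1$ |
|---|---|---|---|---|---|---|
| $\lambda_1/\lambda_2$ | 1 | 3.20 | 13.2 | 95.7 | $6.16\times10^3$ | $\to\infty$ |
| $\epsilon^*/\lambda_2$ | 0.363 | 0.545 | 0.671 | 0.761 | 0.846 | $\to1$ |

*Table I. The best polynomial-time tolerance for two atoms, in units of $\lambda_2$.*

For equal leading singular values, Algorithm 1 captures a fraction $\frac12+\frac1\pi$ of the energy in the principal plane. As the first singular value comes to dominate, the threshold rises to the trivial tolerance $\lambda_2$, in agreement with Theorem 1.

## Appendix, Part I: NP-Hardness Proof

**Proof of Claim 1:** Averaging cannot increase a sum of fourth powers, so we may assume $z=\Pi z$. Then $\hat z(c,0)$ has a value $h$ independent of $c$. Changing the sign of $z$ if necessary, assume $h\ge0$.

Write $z_c=z(c,\cdot)$. Let $\ell_c$ maximize $|z(c,\ell)|$ over the assignments that satisfy $c$, and define $d_c\ge0$ by $d_c^2=\|z_c\|^2-z(c,\ell_c)^2$. Parseval's identity and Jensen's inequality give $\frac18\sum_\alpha\hat z(c,\alpha)^4\ge\|z_c\|^4$. Hence

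$$
\frac18\sum_\alpha\hat z(c,\alpha)^4-\sum_\ell(Dz)(c,\ell)^4\ \ge\ \|z_c\|^4-z(c,\ell_c)^2\|z_c\|^2\ \ge\ d_c^4. \tag{11}
$$

The difference $\hat z(c,\alpha)-(-1)^{\alpha\cdot\ell_c}h$ combines at most four entries of $z_c$, with coefficients $\pm2$, and does not involve $z(c,\ell_c)$. By Cauchy–Schwarz,

$$
|\hat z(c,\alpha)-(-1)^{\alpha\cdot\ell_c}h|\le4d_c. \tag{12}
$$

For each variable, all pairs $(c,\alpha)$ that select exactly this variable have the same coefficient $\hat z(c,\alpha)$. Assign the variable $0$ if this coefficient is nonnegative, and $1$ otherwise. If this assignment falsifies $c$, it disagrees with $\ell_c$ on some variable, and (12) gives $h\le4d_c$. Therefore $\gamma mh^4\le256\sum_cd_c^4$. Using (12) again,

$$
\frac18\sum_{c,\alpha}\hat z(c,\alpha)^4\le\sum_c8\,(h^4+256d_c^4)\le\frac{4096}{\gamma}\sum_cd_c^4.
$$

Combining this with the sum of (11) over $c$ proves the claim. $\blacksquare$

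**Proof of Claim 2:** Summing (5) over $\beta$ gives zero, so $\sum_ip_i=0$. There are $L$ matrices $B$, and for a uniform one,

$$
\Pr(B\ell=B\ell')-2^{-r}=(1-2^{-r})\mathbf 1[\ell=\ell']. \tag{13}
$$

Moreover,

$$
\sum_\beta(\mathbf 1[B\ell=\beta]-2^{-r})(\mathbf 1[B\ell'=\beta]-2^{-r})=\mathbf 1[B\ell=B\ell']-2^{-r}.
$$

Thus the matrices $\phi\phi^T$ of one level sum to $L(1-2^{-r})I$. It follows that $\sum_ip_ip_i^T\preceq\frac1{t+1}\sum_jV_jV_j^T\preceq I$.

Given $S$, let $S_j$ be its part in level $j$. Put $z_j=L^{-1}\sum_{i\in S_j}\phi_i$ and $w_j=|S_j|/L$. Then

$$
\operatorname{val}(S)=\frac{\|\sum_jV_jz_j\|^2}{(t+1)\sum_jw_j}. \tag{14}
$$

Suppose $x$ is a satisfying assignment. For $c\in[m]^t$, let $\ell^c$ list its restrictions to the clauses of $c$. Take for $S$ all points with $\omega=\ell^c_{\le j}$ and $\beta=B\ell^c$. Then $w_j=m^t$, and (13) gives $z_j=(1-2^{-r})(z^*)^{\otimes t}$. Since $U_0z^*=U_1z^*$, the vectors $V_jz_j$ coincide. As $\|z^*\|^2=m$, the value (14) is $(1-2^{-r})^2$.

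Suppose now that the formula is far from satisfiable. Let $\mathcal F_j$ apply the transform $z\mapsto\hat z$ to tensor factors $j+1,\dots,t$, and define

$$
\|z\|_{j,p}=8^{-(t-j)/p}\,\|\mathcal F_jz\|_p\qquad(1\le p\le\infty).
$$

Parseval's identity and Hölder's inequality give $\langle z,z'\rangle\le\|z\|_{j,4/3}\|z'\|_{j,4}$.

Let $Q_j$ apply $D\Pi$ to factor $j$. It commutes with transforms of the other factors. Transform the factors after $j$, apply Claim 1 with all indices outside factor $j$ fixed, and sum over those indices. This gives

$$
\|Q_jz\|_{j,4}\le\theta\|z\|_{j-1,4}.
$$

For $i\le j$ we have $V_j^TV_i=Q_j\cdots Q_{i+1}$, the empty product being $I$. Therefore

$$
\langle V_jz_j,V_iz_i\rangle\le\theta^{j-i}\|z_j\|_{j,4/3}\|z_i\|_{i,4}. \tag{15}
$$

To bound these norms, expand a vector $\phi$ of level $j$ as

$$
\phi=2^{-r}\sum_{\nu\in\mathbb F_2^r\setminus\{0\}}(-1)^{\nu\cdot\beta}\chi_{c,\omega,B^T\nu},\qquad 
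\chi_{c,\omega,\alpha}(c',\ell)=\mathbf 1[c'=c,\ \ell_{\le j}=\omega](-1)^{\alpha\cdot\ell}.
$$

The vector $\mathcal F_j\chi_{c,\omega,\alpha}$ has a single nonzero entry, equal to $\pm8^{t-j}$. Its position is given by $c$, $\omega$ and the last $3(t-j)$ bits of $\alpha$. Hence $\|\phi\|_{j,1}\le1$, and so $\|z_j\|_{j,1}\le w_j$.

For $\nu\ne0$ and uniform $B$, the vector $B^T\nu$ is uniform. Its last $3(t-j)$ bits take a prescribed value with probability $8^{-(t-j)}$. Each entry of $\mathcal F_jz_j$ therefore has absolute value at most $\sum_\beta2^{-r}\sum_{\nu\neq0}1$. That is, $\|z_j\|_{j,\infty}\le2^r$.

These two bounds imply $\|z_j\|_{j,4/3}\le2^{r/4}w_j^{3/4}$ and $\|z_j\|_{j,4}\le2^{3r/4}w_j^{1/4}$. Since $w_j^{3/4}w_i^{1/4}\le w_i+w_j$, inequality (15) yields

$$
\Big\|\sum_jV_jz_j\Big\|^2\le2^r\sum_{i,j}\theta^{|i-j|}(w_i+w_j)\le\frac{2^{r+2}}{1-\theta}\sum_jw_j .
$$

Substituting in (14) finishes the proof. $\blacksquare$

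**Proof of Claim 3:** Write $MH$ for the first $s$ rows of $Y$ and $Y'$ for the rest. Then $HY'^T=0$, $\|Y'\|_2\le1$ and $M^2HH^T\succeq2I$. Thus $\sigma_{s+1}\le1$ and $\mathrm{PCA}_s(Y)=\|Y'\|_F^2$.

In the satisfiable case, let $S_1,\dots,S_{k-s}$ be the disjoint sets of value at least $1-\zeta$, and let $\bar p_l$ be their means. Use the $k$ atoms

$$
(e_1,0),\dots,(e_s,0),\qquad (Me_1,\bar p_l/\sqrt J)\quad(1\le l\le k-s).
$$

For $i\in S_l$, approximate $y_{i,\tau}$ by $(Mh_\tau,\bar p_l/\sqrt J)$. This takes $s$ atoms because the first entry of $h_\tau$ is $1$. Approximate every other signal by $(Mh_\tau,0)$. The total error is $\|Y'\|_F^2-\sum_l\operatorname{val}(S_l)$, as required.

In the other case, consider any solution with $K$ atoms. It splits the signals into at most $\binom Ks$ groups, each approximated in a subspace of dimension at most $s$. Fix a nonempty group $T$. By the Eckart–Young theorem, there is an orthogonal projector $R$ on $\mathbb R^T$, of rank at most $s$, such that the error on $T$ is at least

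$$
\|Y_T(I-R)\|_F^2=\|Y_T'\|_F^2-\Delta,\qquad \Delta=\|Y_T'R\|_F^2-M^2\|H_T(I-R)\|_F^2 .
$$

It suffices to show $\Delta\le\max\{s^2/J,2s\zeta\}$. If fewer than $s$ values of $\tau$ occur in $T$, then $\|Y_T'\|_2^2\le s/J$, and so $\Delta\le s^2/J$.

Otherwise, let $R_0$ be the projector onto the row space of $H_T$. It has rank $s$, and $H_T^TH_T\succeq\kappa R_0$. Let $T_\tau$ be the part of $T$ with second index $\tau$. A vector $f$ in this row space has a constant value $f_\tau$ on $T_\tau$. The bound $\operatorname{val}\le\zeta$ and Cauchy–Schwarz give

$$
\|Y_T'f\|\le\sum_\tau|f_\tau|\sqrt{\zeta|T_\tau|/J}\le\sqrt\zeta\,\|f\|.
$$

Consequently $\|Y_T'R\|_F\le\sqrt{s\zeta}+\|(I-R_0)R\|_F$. Moreover,

$$
\|(I-R_0)R\|_F^2\le s-\operatorname{tr}(R_0R)=\|R_0(I-R)\|_F^2\le\kappa^{-1}\|H_T(I-R)\|_F^2 .
$$

Hence $\Delta\le2s\zeta+(2/\kappa-M^2)\|H_T(I-R)\|_F^2\le2s\zeta$. $\blacksquare$

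## Appendix, Part II: The Threshold for Two Atoms

**Proof of Claim 4:** Any two unit atoms can be written as $p\cos\vartheta\pm q\sin\vartheta$, with $p,q$ orthonormal and $\vartheta\in[0,\pi/2]$. Put $f=\langle p,y_*\rangle$ and $f'=\langle q,y_*\rangle$. The energy captured by these atoms is $\mathbb E(|f|\cos\vartheta+|f'|\sin\vartheta)^2$. It is at most the largest eigenvalue of

$$
\Gamma=\begin{bmatrix}\mathbb Ef^2&\mathbb E|ff'|\\ \mathbb E|ff'|&\mathbb Ef'^2\end{bmatrix}.
$$

Let $p_0,q_0$ be the first coordinates of $p,q$, so that $p_0^2+q_0^2\le1$. The diagonal entries of $\Gamma$ are $\lambda_2+2cp_0^2$ and $\lambda_2+2cq_0^2$.

Given $\psi$, the pair $(f,f')$ is centered Gaussian. By (7), its cross-covariance is $\mu=(v_+-v_-)p_0q_0=\pi cp_0q_0\cos\psi$. The determinant of its covariance matrix is

$$
d^2=v_-\big(v_-+(v_+-v_-)(p_0^2+q_0^2)\big)\le v_-v_+=(\pi b/2)^2 .
$$

The standard formula for a Gaussian pair gives

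$$
\mathbb E\big[\,|ff'|\mid\psi\,\big]=\frac2\pi\Big(d+\mu\arctan\frac\mu d\Big).
$$

The bracket has derivative $d^2/(d^2+\mu^2)>0$ in $d$, so replacing $d$ by $\pi b/2$ gives an upper bound. With $x=2c|p_0q_0|/b$, integration by parts shows

$$
\frac2\pi\int_0^{\pi/2}x\cos\psi\,\arctan(x\cos\psi)\,d\psi=\frac2\pi\int_0^{\pi/2}\frac{x^2\sin^2\psi}{1+x^2\cos^2\psi}\,d\psi=\sqrt{1+x^2}-1 .
$$

Averaging over $\psi$, we obtain $(\mathbb E|ff'|)^2\le b^2+4c^2p_0^2q_0^2$.

Let $\lambda=\frac{\lambda_1+\lambda_2}2+a=\lambda_2+c+a$. The diagonal entries of $\lambda I-\Gamma$ are positive, and their product is

$$
(a+c-2cp_0^2)(a+c-2cq_0^2)\ge(a+c)(a-c)+4c^2p_0^2q_0^2\ge(\mathbb E|ff'|)^2 .
$$

Thus $\Gamma\preceq\lambda I$. $\blacksquare$

For Claim 5 we use the following result of Harrow and Montanaro [17, Lemmas 6–7 and Section 4], which builds on the protocol of Aaronson et al. [22]. Their completeness is $1$. We weaken it to $1-\mu$ so that the matrix entries can be rounded.

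**Fact.** *Fix $\mu>0$. From a 3-SAT formula with $m$ clauses one can compute, in time $2^{\sqrt m\,\mathrm{polylog}\,m}$, a Hermitian matrix $0\preceq W\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ with entries in $\mathbb Q+\mathrm i\mathbb Q$ and the following property. The maximum of $\langle x\otimes x',W(x\otimes x')\rangle$ over unit vectors $x,x'$ is at least $1-\mu$ if the formula is satisfiable, and at most $\mu$ otherwise.*

Barak et al. [23] derived the hardness of fourth moments from this fact. We also need almost all of the variance in the satisfiable case to lie on a rare event.

**Proof of Claim 5:** Choose $t$ with $0.99^t\le\zeta/2$. Then choose $\mu\le10^{-8}$ with $(1-\mu)^{2t}\ge1-\zeta/2$ and $3(1+2\mu)^t\le4$, and take $W$ from the Fact.

Let $g\in\mathbb Q^d$ have 6-wise independent entries, each distributed as half the sum of four independent signs. The entries have second moment $1$ and fourth moment $5/2$. Hence every real symmetric matrix $R$ satisfies

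$$
\mathbb E\,g^TRg=\operatorname{tr}R,\qquad \tfrac32\|R\|_F^2\le\operatorname{Var}(g^TRg)\le2\|R\|_F^2. \tag{16}
$$

For $z\in\mathbb C^d\otimes\mathbb C^d$, reshape $Wz$ into a $d\times d$ matrix $Z$, and put $\Lambda_gz=Z^Tg$. Then $\|\Lambda_gz\|^2=g^TRg$ with $R=\operatorname{Re}(ZZ^*)$. For independent copies $g_1,\dots,g_t$ of $g$, let $\Lambda=\Lambda_{g_1}\otimes\cdots\otimes\Lambda_{g_t}$. We have $\mathbb E\,\Lambda^*\Lambda=(W^2)^{\otimes t}\preceq I$.

Regard $\Lambda$ as a real matrix by separating real and imaginary parts. Set $u=\Lambda^Th$, where $h$ is a vector of 4-wise independent uniform signs, independent of $\Lambda$. Standard constructions [24] realize all these variables on a uniform sample space of size $d^{O(t)}$. Averaging over $h$ alone gives

$$
\mathbb E_h\langle v,u\rangle^2=\|\Lambda v\|^2,\qquad \mathbb E_h\langle v,u\rangle^4\le3\|\Lambda v\|^4. \tag{17}
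$$

In particular, $\mathbb E\,uu^T\preceq I$.

Suppose the formula is unsatisfiable, and let $\|z\|=1$. Since $W^2\preceq W$, every unit product vector has inner product at most $\sqrt\mu$ in absolute value with $Wz$. Thus $\|Z\|_2^2\le\mu$, and $\|R\|_F^2\le\|Z\|_2^2\|Z\|_F^2\le\mu$. By (16), $\mathbb E\|\Lambda_gz\|^4\le1+2\mu$.

For $v=\sum_jz_j\otimes e_j$ we have $\|(\Lambda_g\otimes I)v\|^2=\sum_j\|\Lambda_gz_j\|^2$. Minkowski's inequality therefore gives $\mathbb E\|(\Lambda_g\otimes I)v\|^4\le(1+2\mu)\|v\|^4$. Apply this to the $t$ factors in turn and use (17). For unit $v$, we obtain $\mathbb E\langle v,u\rangle^4\le3(1+2\mu)^t\le4$.

Suppose the formula is satisfiable, and let $z=x\otimes x'$ attain the maximum in the Fact. Then $\|Wz\|\ge1-\mu$ and $\|Wz-z\|^2\le\mu$. Put $X=|g^Tx|^2$. The matrix $\operatorname{Re}(xx^*)$ is positive semidefinite with trace $1$ and rank at most $2$, so (16) gives $\mathbb EX=1$ and $\operatorname{Var}X\ge3/4$. Also, $X$ is a convex combination of squares of unit linear forms in $g$. Convexity and Khintchine's inequality give $\mathbb EX^3\le15$. By Cauchy–Schwarz,

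$$
\frac9{16}\le\big(\mathbb E(X-1)^2\big)^2\le\mathbb E(\sqrt X-1)^2\cdot2\,\mathbb E[(X-1)^2(X+1)]\le53\,(1-\mathbb E\sqrt X).
$$

Hence $\mathbb E\|\Lambda_gz\|\le\mathbb E\sqrt X+\sqrt\mu\le0.99$.

Take $v=z^{\otimes t}$. By independence, $\mathbb E\|\Lambda v\|\le0.99^t\le\zeta/2$, while $\mathbb E\|\Lambda v\|^2\ge(1-\mu)^{2t}\ge1-\zeta/2$. Let $\mathcal E=\{\|\Lambda v\|>1\}$. Both $\Pr(\mathcal E)$ and $\mathbb E[\|\Lambda v\|^2\mathbf 1_{\mathcal E^c}]$ are at most $\mathbb E\|\Lambda v\|$. The first identity in (17) now gives the claim. $\blacksquare$

**Proof of Claim 6:** Suppose that for every $q$ there is a counterexample, with covariance $C_q$. Pass to a subsequence along which $C_q\to C$. The fourth moments are uniformly bounded, so Lyapunov's central limit theorem applies in each direction of positive limiting variance. In the other directions the normalized sums tend to zero in $L_2$. By the Cramér–Wold theorem, the normalized sums converge in distribution to $N(0,C)$.

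Their second moments converge as well, so they converge in the quadratic Wasserstein distance [25, Theorem 6.9]. The same holds for $N(0,C_q)$. The distance between the two sequences thus tends to zero, a contradiction. $\blacksquare$
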